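# TESTING CONDITIONAL INDEPENDENCE GIVEN A NONPARAMETRIC INDEX: A SHARP SMOOTHNESS THRESHOLD

Claude

*Autonomous unpublished manuscript*

Song (2009) tests conditional independence given a parametric index at the rate $n^{-1/2}$. This paper determines how far that rate extends to an $s$-smooth nonparametric index of $d$ covariates, $s>1$. The index is identified by a Gaussian regression, has a bounded density and is sufficient for the tested pair, whose conditional margins are Lipschitz in it. Power is required uniformly over alternatives separated from the null in the population version of Song's Kolmogorov–Smirnov statistic. For $d\ge4$, the rate $n^{-1/2}$ is attainable if and only if $s>d-1$. At $s=d-1$ the exact rate over the Hölder–Zygmund class is $n^{-1/2}\log n$. For $d=3$ the threshold is $7/4$. The minimax rate is found, up to logarithms, for all $d\ge3$ and $s\ge1+1/d$.

**1. Introduction.** Let $Y$ and $Z$ be random variables, $X$ a random vector in $[0,1]^d$ and $\lambda$ an unknown but estimable real function. We study tests of

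$$Y\perp\!\!\!\perp Z\mid\lambda(X).\tag{1}$$

Song (2009) treated the case where $\lambda$ has finitely many parameters. His tests are built from Rosenblatt transforms, have power against $\sqrt n$-converging alternatives and are asymptotically unaffected by the estimation of $\lambda$. Because the estimated index appears inside indicator functions, his proofs rest on an entropy bound for discontinuous functions of an index (his Lemma A1).

That bound also applies to nonparametric classes. For indices with $s$ derivatives, it gives a finite entropy integral when $s>d$. One might expect much less smoothness to suffice. Entropy conditions on a first step can often be removed by sample splitting, leaving only the requirement of accuracy $o(n^{-1/4})$ [Chernozhukov et al. (2018)]. Here that means $s>d/2$.

This paper shows that, when power is required uniformly in Song's Kolmogorov–Smirnov distance and $d\ge4$, the condition $s>d$ can be improved by exactly one derivative. For $s\le d-1$ no test, with or without sample splitting, has separation rate $n^{-1/2}$. Thus the familiar Donsker condition for sets with smooth boundaries is a necessary condition for the testing problem itself. For example, if $d=10$ and $s=6$, the index can be estimated uniformly at a rate faster than $n^{-1/4}$, but the best separation rate is $n^{-2/5}$. Dimension three is an exception: there a quadratic statistic lowers the threshold from $2$ to $7/4$.

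For an observed conditioning variable, Shah and Peters (2020) proved that conditional independence cannot be tested without regularity, and Neykov, Balakrishnan and Wasserman (2021) obtained minimax rates in total variation. For estimated conditioning variables, Mammen, Rothe and Schienle (2012) and Escanciano, Jacho-Chávez and Lewbel (2014) derived expansions under entropy conditions. Wu et al. (2026) analyze debiased regression on an estimated covariate and leave minimax lower bounds open. Thams and Lundborg (2026) study the bias that arises when an embedding is not sufficient. In our examples the index is sufficient and both conditional margins are known, so the only difficulty is to locate a level set of $\lambda$.

The closest lower bounds concern the detection of thin structures. Arias-Castro, Donoho and Huo (2006) considered points on a Hölder curve. Arias-Castro, Candès and Durand (2011, Proposition 3) showed that scanning is optimal, up to logarithms, for a positive signal in a tube around a curve, and noted that they could not extend the argument to surfaces. Their approach uses unpredictable random paths [Häggström and Mossel (1998), Arias-Castro et al. (2008)]. We borrow the idea of a multiscale prior, together with the second moment method [Ingster and Suslina (2003)]. Our signal changes sign across a hypersurface, and the new step is to control the resulting cancellation at every scale.

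Section 2 states the model and the results. Section 3 constructs the tests, and Section 4 covers binary $Z$. The proofs of the theorems are in the Appendix.

**2. Main results.** Fix $d\ge3$, $s>1$ and $M\ge4$, and put $m\equiv d-1$. We write $|A|$ for Lebesgue measure and $V(f)$ for the total variation of a function on $\mathbf R$. All cubes are parallel to the axes. Let $\Lambda$ consist of the $M$-Lipschitz functions $\lambda:[0,1]^d\to[-M,M]$ such that

$$\inf_p\sup_{x\in Q}|\lambda(x)-p(x)|\le M\ell^s\quad\text{for every cube }Q\subset[0,1]^d\text{ of side }\ell,\tag{2}$$

$$|\{x:|\lambda(x)-t|\le v\}|\le Mv\quad\text{for all }t\in\mathbf R,\ v>0.\tag{3}$$

Here $p$ ranges over polynomials of degree at most $\lfloor s\rfloor$. Condition (2) is Hölder smoothness for noninteger $s$ and Zygmund smoothness for integer $s$. Condition (3) corresponds to Song's requirement that the index have a bounded density.

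We observe $n$ independent copies of $(X,W,Y,Z)$. Let $\mathcal P$ be the set of laws satisfying the following.

ASSUMPTION 1. (i) $X$ has a density on $[0,1]^d$ with values in $[1/M,M]$, and $W=\lambda(X)+\varepsilon$, where $\lambda\in\Lambda$ and $\varepsilon\sim N(0,1)$ is independent of $(X,Y,Z)$.

(ii) The conditional law of $(Y,Z)$ given $X$ depends only on $\lambda(X)$.

(iii) The conditional distribution function $F_Y(\cdot|t)$ of $Y$ given $\lambda(X)=t$ is continuous, and $V(F_Y(\cdot|t)-F_Y(\cdot|t'))\le M|t-t'|$. The same holds for $F_Z$.

The regression in (i) is the nonparametric form of Song's example of an estimable index. Part (ii) makes the conditional densities in his Assumption 1(iii) constant in the perturbed index. Part (iii) takes the place of his condition that the margins be twice differentiable in the index. Our lower bounds use margins that do not depend on the index, and these satisfy both conditions.

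Let $U$ be the probability integral transform of $\lambda(X)$, and let $\tilde Y\equiv F_Y(Y|\lambda(X))$ and $\tilde Z\equiv F_Z(Z|\lambda(X))$. With $\gamma_y^\perp(v)\equiv ye^{yv}-e^y+1$, define

$$\Delta(P)\equiv\sup_{(u,y,z)\in[0,1]^3}\big|\mathbf E[1\{U\le u\}\gamma_y^\perp(\tilde Y)\gamma_z^\perp(\tilde Z)]\big|.\tag{4}$$

This is the population version of Song's Kolmogorov–Smirnov statistic with indicator weights. By uniqueness of Laplace transforms, it vanishes exactly under (1).

Fix $\alpha\in(0,1)$. The *separation radius* $\rho_n$ is the infimum of those $\rho>0$ for which some test $\phi$ satisfies

$$\sup_{P\in\mathcal P:\,\Delta(P)=0}\mathbf E_P\phi+\sup_{P\in\mathcal P:\,\Delta(P)\ge\rho}\mathbf E_P(1-\phi)\le\alpha.$$

Positive constants $c$ and $C$ may change from line to line. They depend only on fixed parameters such as $(d,s,M,\alpha)$.

For the upper bounds we use a distance of the kind studied by Delgado and González Manteiga (2001). Put

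$$H(y,z|t)\equiv\operatorname{Cov}(1\{Y\le y\},1\{Z\le z\}\mid\lambda(X)=t),$$

$$\Delta_0(P)\equiv\sup_{t,y,z}\big|\mathbf E[1\{\lambda(X)\le t\}H(y,z|\lambda(X))]\big|.$$

LEMMA 1. *Under Assumption 1, $\Delta(P)\le C\Delta_0(P)$.*

PROOF. For right-continuous $f$ and $g$ of bounded variation, let

$$B_t(f,g)\equiv\mathbf E[1\{\lambda(X)\le t\}\operatorname{Cov}(f(Y),g(Z)\mid\lambda(X))].$$

The conditional covariance equals $\iint H(y-,z-|\lambda(X))\,df(y)\,dg(z)$. Hence $|B_t(f,g)|\le\Delta_0V(f)V(g)$.

Fix $(u,y,z)$ in (4), and write $\{U\le u\}=\{\lambda(X)\le t\}$. Set $f_t\equiv\gamma_y^\perp(F_Y(\cdot|t))$ and $g_t\equiv\gamma_z^\perp(F_Z(\cdot|t))$. Then $V(f_t)\le C$. By the integral form of the mean value theorem, $f_t-f_{t'}$ is the product of $F_Y(\cdot|t)-F_Y(\cdot|t')$ and a bounded monotone function. Its supremum and variation are therefore at most $C|t-t'|$. The same holds for $g_t$.

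Take a partition $\min\lambda=t_0<\dots<t_N=t$. As the mesh tends to zero, the expectation in (4) is the limit of

$$\sum_{k=1}^N(B_{t_k}-B_{t_{k-1}})(f_{t_k},g_{t_k})=B_t(f_t,g_t)-\sum_{k=1}^{N-1}\{B_{t_k}(f_{t_{k+1}},g_{t_{k+1}})-B_{t_k}(f_{t_k},g_{t_k})\}.$$

By bilinearity, the $k$th term of the last sum is at most $C\Delta_0(t_{k+1}-t_k)$ in absolute value. □

Two exponents govern the problem:

$$a\equiv\frac{s}{s+d-1},\qquad b\equiv\frac{s(d+4)+d+1}{(d+2)(2s+d)}.$$

The sign of $a-1/2$ is that of $s-(d-1)$, and the sign of $b-1/2$ is that of $s-(d^2-2)/4$.

THEOREM 1. *For all large $n$:*

(i) $\rho_n\ge cn^{-1/2}$;

(ii) $\rho_n\ge cn^{-a}$ *if $s<d-1$ and $a>b$;*

(iii) $\rho_n\ge n^{-b}(\log n)^{-C}$ *if $s<d-1$ and $a\le b$;*

(iv) $\rho_n\ge cn^{-1/2}\log n$ *if $s=d-1$ and $d\ge4$.*

*These bounds hold even in the submodel where $X$ is uniform and each of $Y$ and $Z$ is uniform on $[0,1]$ and independent of $X$.*

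Let $e_n$ equal $n^{-a}$, $n^{-1/2}\log n$ or $n^{-1/2}$ according as $s<d-1$, $s=d-1$ or $s>d-1$.

THEOREM 2. *For all large $n$:*

(i) $\rho_n\le Ce_n$;

(ii) $\rho_n\le Cn^{-1/2}+(n^{-b}+n^{-2s/(2s+d)})(\log n)^C$.

Since $2s/(2s+d)\ge b$ exactly when $s\ge1+1/d$, the two theorems combine as follows.

COROLLARY 1. (i) *If $d\ge4$, then $\rho_n=O(n^{-1/2})$ if and only if $s>d-1$. At $s=d-1$, $\rho_n\asymp n^{-1/2}\log n$.*

(ii) *If $d=3$, then $\rho_n\asymp n^{-1/2}$ for $s>7/4$, and $\sqrt n\rho_n\to\infty$ for $s<7/4$.*

(iii) *If $s\ge1+1/d$, then $\rho_n$ equals $n^{-\min\{1/2,\,\max(a,b)\}}$ up to a power of $\log n$. Whenever $b<a<1/2$, $\rho_n\asymp n^{-a}$.*

We do not determine the power of the logarithm when $a\le b\le1/2$. This includes the point $d=3$, $s=7/4$.

If $\lambda$ is revealed, the proof of Theorem 2(i), applied to its sublevel sets alone, gives the rate $n^{-1/2}$. The slower rates are therefore entirely the cost of not knowing the index.

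The alternatives behind Theorem 1(ii)–(iv) concentrate the dependence in a thin layer around one level set of $\lambda$. Their shape changes with $n$, so the theorem does not rule out power in a fixed Pitman direction. Their conditional copula also varies rapidly with the index. The next result shows that some uniform continuity of the copula does not remove the obstruction.

THEOREM 3. *Let $d\ge4$, $1<s<d-1$ and $0<\nu\le(d^2-4d+2)/\{2(d-1)^2\}$. Restrict the submodel of Theorem 1 to laws under which $(Y,Z)$ has a conditional density satisfying $|f(y,z|t)-f(y,z|t')|\le|t-t'|^\nu$. Then the separation radius is at least $n^{-1/2+c}$ for some $c>0$ and all large $n$.*

**3. Tests attaining the bounds.** The tests below are designed to establish rates. They use $s$ and $M$, and their critical values are conservative. We use three independent samples of size $n$, which affects only constants. For a large constant $C_0$, put

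$$\delta\equiv C_0(\log n/n)^{s/(2s+d)},\qquad h\equiv\delta+n^{-1/3}.$$

In the first sample, partition $[0,1]^d$ into cubes with side of order $(\log n/n)^{1/(2s+d)}$. On each cube, fit a polynomial of degree $\lfloor s\rfloor$ to $W$ by least squares. Let $\hat\lambda$ be the element nearest to this fit, in sup norm, of a fixed finite $n^{-1}$-net contained in $\Lambda$.

In the second sample, form the bins $\{kh\le\hat\lambda<(k+1)h\}$. Let $\hat F_Y(\cdot|x)$ and $\hat F_Z(\cdot|x)$ be the empirical distribution functions in the bin containing $x$, or any fixed distribution function if that bin is empty. Define

$$\zeta_{y,z}\equiv\{1\{Y\le y\}-\hat F_Y(y|X)\}\{1\{Z\le z\}-\hat F_Z(z|X)\}.$$

Let $\mathbf P_n$ be the empirical measure of the third sample.

The *scan test* rejects when

$$\sup_{\lambda'\in\Lambda}\sup_{t,y,z}|\mathbf P_n[1\{\lambda'(X)\le t\}\zeta_{y,z}]|>Ce_n.\tag{5}$$

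Suprema in test statistics are taken over countable dense sets of parameters, which leaves their population versions unchanged.

The *quadratic test* looks for dependence near each level set of $\hat\lambda$. Put $v_k\equiv2^{-k}\delta$ for $0\le k\le k_n$, where $v_{k_n}\asymp n^{-b}$. This is possible because $b>s/(2s+d)$. Let $r$ be the power of two in $(\delta^{1/s}/2,\delta^{1/s}]$. A *$k$-cell* is the intersection of a half-open dyadic cube of side $2^{-k}r$ with a set $\{iv_k\le\hat\lambda<(i+1)v_k\}$, $i\in\mathbf Z$. These partitions are nested in $k$.

For integers $|l|\le M/\delta+1$, define the band $\mathcal B_l\equiv\{(l-2)\delta\le\hat\lambda<(l+2)\delta\}$ and the random vector

$$\varphi\equiv\big(|A|^{-1/2}1_A(X)\zeta_{y,z}\big)_A,$$

where $A$ runs over the $k$-cells of positive measure in $\mathcal B_l$. Put $\Gamma_{k,l,y,z}\equiv\|\mathbf E\varphi\|$, the expectation being conditional on the first two samples.

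Split the third sample into $\lceil C\log n\rceil$ blocks of equal size, discarding any remainder. In each block, average $\langle\varphi_i,\varphi_j\rangle$ over pairs $i\ne j$. Let $\hat\Gamma^2_{k,l,y,z}$ be the positive part of the median of these averages. With

$$N_k\equiv2^{kd}\delta^{-m/s},\qquad u_k\equiv N_k^{1/4}(\log n/n)^{1/2}+h^2+(nh)^{-1/2},$$

the test rejects when

$$\sup_{t,y,z}|\mathbf P_n[1\{\hat\lambda(X)<t\}\zeta_{y,z}]|>C(n^{-1/2}+h^2)\quad\text{or}\quad\max_{k,l,y,z}\frac{\hat\Gamma_{k,l,y,z}}{u_k}>C.\tag{6}$$

In the maximum, $y$ and $z$ range over the values of $Y$ and $Z$ in the second sample.

**4. Binary random variables.** Song also considers discrete $Z$, with treatment indicators in mind. Let $Z\in\{0,1\}$ and $p(t)\equiv P\{Z=1|\lambda(X)=t\}$.

ASSUMPTION 1D. Assumption 1 holds, except that the condition on $F_Z$ is replaced by $1/M\le p(t)\le1-1/M$ and $|p(t)-p(t')|\le M|t-t'|$.

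To match his standardized process, define $\Delta(P)$ by replacing $\gamma_z^\perp(\tilde Z)$ in (4) with $(Z-p)/\sqrt{p(1-p)}$, evaluated at $\lambda(X)$.

THEOREM 4. *Under Assumption 1D, Theorems 1 and 2 and Corollary 1 hold for this distance. The lower bounds hold even when $p\equiv1/2$.*

## APPENDIX: PROOFS

Throughout, $n$ is sufficiently large, and $N_{[\,]}$ denotes a bracketing number.

**A.1. Preliminary results.** Dudley (1974) obtained the entropy exponent $(d-1)/s$ for sets with smooth boundaries. The first lemma gives the same exponent under (3), which permits singular level sets. For sublevel sets of functions in $\Lambda$, it replaces the exponent $d/s$ supplied by Song's bound.

LEMMA A1. *Let $\mathcal A\equiv\{1\{\lambda\le t\}:\lambda\in\Lambda,\ t\in\mathbf R\}$. For $0<\epsilon\le1$,*

$$\log N_{[\,]}(\epsilon,\mathcal A,L_1(dx))\le C\epsilon^{-m/s}.$$

PROOF. We may assume $|t|\le M$. Put $f\equiv\lambda-t$. For each dyadic cube $Q$ of side $2^{-j}$ and center $x_Q$, (2) provides a polynomial $p_Q$ with $\sup_Q|f-p_Q|\le C_12^{-js}$. By rounding, we can take its coefficients in the variable $2^j(x-x_Q)$ to be multiples of $2^{-js}$.

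Start with the unit cube, and subdivide each visited cube for which $\inf_Q|p_Q|\le C_12^{-js}$. Stop at level $J$. On a subdivided cube, the Lipschitz property gives $|f|\le C2^{-j}$. By (3), at most $C2^{jm}$ cubes are subdivided at level $j$.

There are boundedly many choices for the first polynomial. If $Q'$ is a child of $Q$, then $\sup_{Q'}|p_{Q'}-p_Q|\le C2^{-js}$. By equivalence of norms on polynomials, $p_{Q'}$ has boundedly many possible values given $p_Q$. Since the polynomials determine which cubes are subdivided, there are at most $\exp(C2^{Jm})$ possible records of visited cubes and their polynomials.

A record determines the sign of $f$ on each terminal cube of level less than $J$. On a cube of level $J$, it places $\{f\le0\}$ between $\{p_Q\le-C_12^{-Js}\}$ and $\{p_Q\le C_12^{-Js}\}$. The undetermined points lie in $\{|f|\le2C_12^{-Js}\}$, which has measure at most $C2^{-Js}$. Take $2^{-Js}\asymp\epsilon$. □

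For the estimators of Section 3, put

$$D(x)\equiv\sup_y|\hat F_Y(y|x)-F_Y(y|\lambda(x))|+\sup_z|\hat F_Z(z|x)-F_Z(z|\lambda(x))|.$$

LEMMA A2. *For every $P\in\mathcal P$, with probability at least $1-\alpha/4$, $\|\hat\lambda-\lambda\|_\infty\le\delta$, the function $\hat\lambda-\lambda$ is $C\delta^{1-1/s}$-Lipschitz, and*

$$\int D^2\,dP\le Ch^2,\qquad\int D^4\,dP\le C\{h^4+(nh)^{-1}\}.\tag{7}$$

PROOF. The first claim is the usual uniform rate [Stone (1982)]. Indeed, let $\ell$ be the side of the fitting cubes. By Bernstein's inequality, with probability tending to one, all the Gram matrices of rescaled monomials have eigenvalues of order $n\ell^d$. By (2) and a Gaussian union bound, the error is then at most $C\ell^s+C\{\log n/(n\ell^d)\}^{1/2}$ with probability tending to one. Projection onto the net changes only the constant.

For the second claim, let $f\equiv\hat\lambda-\lambda$, and take $x,x'$ at sup-norm distance $\ell'>0$. The case $\ell'\ge\delta^{1/s}$ is immediate. Otherwise choose nested cubes $Q_0\subset\dots\subset Q_k$ containing both points, with sides $2^i\ell'$ and $2^k\ell'\asymp\delta^{1/s}$. Let $p_i$ approximate $f$ on $Q_i$ as in (2). Then $|p_k|\le C\delta$ on $Q_k$, and $|p_i-p_{i+1}|\le C(2^i\ell')^s$ on $Q_i$. Markov's inequality for polynomials, summed over $i$, gives $|\nabla p_0|\le C\delta^{1-1/s}$ on $Q_0$. Hence $|f(x)-f(x')|\le C\delta^{1-1/s}\ell'$.

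Finally, condition on the first sample. The distribution function of $Y$ given a bin is within $Ch$ of $F_Y(\cdot|\lambda(x))$ for every $x$ in that bin. Suppose the bin has probability $\pi$ and contains $N$ observations. By the Dvoretzky–Kiefer–Wolfowitz inequality, the second and fourth moments of the uniform error of its empirical distribution function are at most $C\mathbf E(N+1)^{-1}\le C/(n\pi)$. The same holds for $Z$. Sum over the $O(1/h)$ bins, use $(nh)^{-1}\le h^2$, and apply Markov's inequality to obtain (7). □

The next lemma is the main tool for the lower bounds. Let $\mathcal D_j$ be the set of dyadic cubes of side $\ell_j\equiv2^{-j}$ in $[0,1]^m$, and let $2Q$ be the concentric double of $Q$. Fix integers $1\le I\le J$, and attach independent random vectors $\xi_Q$ to the cubes of levels $I,\dots,J$. Let $\mathcal F_j$ be generated by those of level at most $j$, with $\mathcal F_{I-1}$ trivial.

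Consider a bounded random field whose value at $x$ is a function of the $\xi_Q$ with $x\in2Q$. Write $S_Q$ for its integral over $Q$ and $S$ for its integral over $[0,1]^m$. Put $\kappa\equiv3^m$ and fix $\eta\in(0,1]$. For $B\in\mathcal D_{i-1}$, $I\le i\le J$, define

$$T_B\equiv2\kappa\sum_{j=i}^J(1+\eta)^{j-i}\sum_{Q\in\mathcal D_j,\,Q\subset B}\mathbf E[S_Q^2|\mathcal F_{i-1}],$$

and set $T_B\equiv0$ for $B\in\mathcal D_J$.

LEMMA A3. *Suppose that $|\mathbf E[S_Q|\mathcal F_j]|\le1/(2\kappa)$ and $T_Q\le\eta/(2\kappa)$ for all $Q\in\mathcal D_j$, $I\le j\le J$. Then*

$$\log\mathbf Ee^S\le\mathbf ES+\sum_{B\in\mathcal D_{I-1}}T_B.$$

PROOF. For $Q\in\mathcal D_j$, put $\Xi_Q\equiv\mathbf E[S_Q|\mathcal F_j]+T_Q$. For $j\ge I$ we have $|\kappa\Xi_Q|\le1$. Among the variables of level $j$, $\Xi_Q$ involves only those attached to $Q$ and its neighbors.

Color the cubes by their integer coordinates modulo three. Given $\mathcal F_{j-1}$, the $\Xi_Q$ of one color are independent. We apply Hölder's inequality across the $\kappa$ colors, as in Janson (2004), and use $e^x\le1+x+x^2$ for $|x|\le1$. This gives

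$$\log\mathbf E\Big[\exp\sum_{Q\in\mathcal D_j}\Xi_Q\Big|\mathcal F_{j-1}\Big]\le\sum_{Q\in\mathcal D_j}\mathbf E[\Xi_Q+\kappa\Xi_Q^2|\mathcal F_{j-1}].$$

Now $\kappa\Xi_Q^2\le2\kappa\mathbf E[S_Q^2|\mathcal F_j]+\eta T_Q$. Also, for $B\in\mathcal D_{j-1}$,

$$T_B=\sum_{Q\in\mathcal D_j,\,Q\subset B}\mathbf E[2\kappa S_Q^2+(1+\eta)T_Q|\mathcal F_{j-1}].$$

The conditional logarithmic moment above is therefore at most $\sum_{B\in\mathcal D_{j-1}}\Xi_B$. Iterate from $j=J$, where $\sum_Q\Xi_Q=S$, down to $j=I$. □

We now construct the random index. Let $R=2^{-I}$ be the largest power of two with $nR^{2s+d}\le(\log n)^{-3}$. Fix $c_*>0$, and take $J$, $K$ and $K_0$ such that

$$K=2^{sJ}\le n,\qquad n^{c_*}R^{-s}\le K_0\le K/2.\tag{8}$$

Then $I<J\le\log_2n$. Let $\chi:\mathbf R\to[0,1]$ be smooth, equal to one on $[-1/2,1/2]$ and supported in $(-1,1)$. For $v\in\mathbf R^m$, set $\chi_0(v)\equiv\prod_l\chi(v_l)$ and $\chi_l(v)\equiv v_l\chi_0(v)$, $1\le l\le m$. Let the $\xi_{Q,l}$ be independent, with a fixed $C^\infty(\mathbf R)$ density supported in $[-1,1]$. Writing $x=(x',x_d)$, define

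$$g_\xi(x')\equiv c_0\sum_{j=I}^J\ell_j^s\sum_{Q\in\mathcal D_j}\sum_{l=0}^m\xi_{Q,l}\,\chi_l\Big(\frac{x'-x_Q}{\ell_j}\Big),$$

$$\lambda_\xi(x)\equiv x_d-\tfrac12-g_\xi(x')\,\chi\Big(\frac{x_d-1/2}{R}\Big).$$

The level-$j$ part of the perturbation has $k$th derivatives bounded by $Cc_0\ell_j^{s-k}$ for $k\le\lfloor s\rfloor+1$. On a cube of side $\ell$, approximate it by its Taylor polynomial if $\ell_j>\ell$, and by zero otherwise. The errors sum to at most $Cc_0\ell^s$, so (2) holds for small $c_0$. The whole perturbation is $O(R^s)$, and its gradient is $O(R^{s-1})$. Thus $\partial\lambda_\xi/\partial x_d\ge1/2$, which gives (3), and $\lambda_\xi\in\Lambda$.

Next we construct the dependence. Take an integer $L\ge m+2$ with $c_*(L-2)\ge3$. Choose a smooth $\Psi_0$ supported in $(-1,1)$, with $\Psi_0(0)=1$ and vanishing moments of orders less than $L$. The $L$th derivative of a suitable bump function will do. For an amplitude $A\in(0,1]$, put

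$$\Psi(t)\equiv\frac{c_1A}{K}\int_{K_0}^K\Psi_0(kt)\frac{dk}k,\qquad\psi\equiv\Psi'.$$

Then $|\psi|\le Cc_1A$ and $|\psi'|\le Cc_1AK$. Choose $c_1$ so that $|\psi|\le1/4$. The support of $\psi$ lies in $[-R^s,R^s]$, and $R^s=o(R)$. Hence

$$\psi(\lambda_\xi(x))=\psi(x_d-\tfrac12-g_\xi(x'))\quad\text{for all }x.\tag{9}$$

Under both $P_{\xi,0}$ and $P_{\xi,1}$, let $X$ be uniform and $W=\lambda_\xi(X)+\varepsilon$. Under $P_{\xi,0}$, let $(Y,Z)$ be uniform on $[0,1]^2$ and independent of $X$. Under $P_{\xi,1}$, give it the conditional density

$$1+\psi(\lambda_\xi(x))q(y)q(z),\qquad q(y)\equiv\sqrt3(2y-1).\tag{10}$$

Both laws belong to the submodel of Theorem 1, and the first satisfies (1). In (4), take $y=z=1$ and the event $\{\lambda_\xi(X)\le0\}$. By (9),

$$\Delta(P_{\xi,1})\ge\Big(\int_0^1\gamma_1^\perp q\Big)^2\Psi(0)=cAK^{-1}\log(K/K_0).\tag{11}$$

Finally, define

$$\theta\equiv nA^2K^{-2},\qquad\tau_1\equiv\theta K_0^{1-m/s},\qquad\tau_2\equiv\theta^2K_0^{1-m}R^{m-sd}.$$

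When $K_0=K/2$, direct substitution gives

$$\tau_2\asymp\tau_1^2(\ell_J/R)^{sd-2m}R^{-m}.\tag{12}$$

LEMMA A4. *Let $1<s\le m$ and assume (8). There is $\tau_0>0$, depending only on $(d,s,M,c_*)$, such that the total variation distance between $\mathbf E_\xi P_{\xi,0}^n$ and $\mathbf E_\xi P_{\xi,1}^n$ tends to zero in each of the following cases:*

(a) $K_0=K/2$ *and* $\tau_1+\tau_2\le(\log n)^{-3}$;

(b) $K_0=K/2$, $sd>2m$, $\tau_1\le\tau_0$ *and* $\tau_2\le n^{-c_*}$;

(c) $s=m$, $\tau_1\le\tau_0$ *and* $\tau_2\le n^{-c_*}$.

PROOF. *Step 1: The regression data.* Given the covariates, the vector $(X_{id}-1/2-W_i)_{i\le n}$ has law $N(\Phi\xi,\mathrm{Id})$ for a matrix $\Phi$. Each row of $\Phi$ has at most $CJ$ nonzero entries, each bounded by $CR^s$. By Chernoff's bound, with probability tending to one, each column has at most $CnR^d$ nonzero entries. On this event, Cauchy–Schwarz gives

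$$\|\Phi\|_{\rm op}^2\le CJnR^{2s+d}\le\mu^2,\qquad\mu\equiv C/\log n.$$

Let $\Omega\equiv\mu\xi+N(0,\mathrm{Id})$, with independent noise. Adding independent $N(0,\mathrm{Id}-\mu^{-2}\Phi\Phi^\top)$ noise to $\mu^{-1}\Phi\Omega$ reproduces the regression data under both hypotheses. It therefore suffices to treat the experiment in which $\Omega$ replaces the $W_i$.

The law of $\Omega$ is the same under the two hypotheses. Its dimension is polynomial in $n$, so $\mu\|\Omega\|_\infty\le1$ with probability tending to one. Condition on such a value. The coordinates of $\xi$ remain independent, and their prior densities are reweighted by $\exp(\mu\Omega_{Q,l}t-\mu^2t^2/2)$. Integration by parts bounds all their characteristic functions by $Cw(t)$, where $w(t)\equiv(1+|t|)^{-L}$. Expectations below refer to this conditional law, and the bounds are uniform in the value of $\Omega$.

*Step 2: The second moment.* Let $\xi'$ be an independent copy of $\xi$. By (10), the likelihood ratio of the two mixtures has null second moment

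$$\mathbf E\Big(1+\int\psi(\lambda_\xi)\psi(\lambda_{\xi'})\,dx\Big)^n\le\mathbf Ee^S,\qquad S\equiv n\int\psi(\lambda_\xi)\psi(\lambda_{\xi'})\,dx.$$

It suffices to show that $\log\mathbf Ee^S\le o(1)$ with $\xi'$ held fixed, uniformly in $\xi'$. Put $G\equiv g_\xi-g_{\xi'}$. By (9) and Parseval's identity,

$$S=\int_{[0,1]^m}\int_{\mathbf R}\sigma(\omega)e^{\mathrm i\omega G(x)}\,d\omega\,dx,\qquad\sigma\equiv\frac{n|\hat\psi|^2}{2\pi}.$$

The inner integral is a real field of the kind considered in Lemma A3. Since

$$\hat\psi(\omega)=\frac{c_1A}K\int_{K_0}^K\widehat{\Psi_0'}(\omega/k)\frac{dk}k\quad\text{and}\quad|\widehat{\Psi_0'}(v)|\le C\min(|v|^L,|v|^{-L}),$$

we have

$$\sigma(\omega)\le C\theta\min\{(|\omega|/K_0)^L,\ 1,\ (K/|\omega|)^L\}.\tag{13}$$

*Step 3: Conditional means.* On a cube $Q^*\in\mathcal D_i$, with the origin moved to its center, $G(x)$ equals

$$c_0\ell_i^s\xi_{Q^*,0}+c_0\ell_i^{s-1}\sum_{l=1}^m\xi_{Q^*,l}\,x_l\tag{14}$$

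plus terms independent of these $d$ coefficients. Let $Q\in\mathcal D_j$ with $I-1\le j<J$. At each $x\in Q$, integrate out the constant coefficient of the cube of level $j+1$ containing $x$. By (13), for any $0\le\beta\le L-2$,

$$|\mathbf E[S_Q|\mathcal F_j]|\le C\ell_j^m\int\sigma(\omega)w(\ell_j^s\omega)\,d\omega\le C\theta\ell_j^{m-s}(K_0\ell_j^s)^{-\beta}.$$

The choice $\beta=m/s-1$ gives

$$|\mathbf E[S_Q|\mathcal F_j]|\le C\tau_1.\tag{15}$$

This also holds for $j=J$, because then $|S_Q|\le\ell_J^m\int\sigma\le C\theta K^{1-m/s}$. Taking instead $j=I-1$ and $\beta=L-2$, and summing over $Q$, we obtain

$$|\mathbf ES|\le C\theta R^{-s}n^{-3}\le C/n.\tag{16}$$

*Step 4: Conditional second moments.* Let $I\le i\le j\le J$ and $Q\in\mathcal D_j$. Expand $|S_Q|^2$, and integrate out all the coefficients in (14) for the ancestor $Q^*\in\mathcal D_i$ of $Q$. This bounds $\mathbf E[S_Q^2|\mathcal F_{i-1}]$ by

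$$C\iint\sigma(\omega)\sigma(\omega')w(\ell_i^s(\omega-\omega'))\int_Q\int_Q\prod_{l=1}^mw\big(\ell_i^{s-1}(\omega x_l-\omega'\bar x_l)\big)\,dx\,d\bar x\,d\omega\,d\omega'.$$

The integral in $x$ is at most $C\min\{\ell_j^m,(\ell_i^{s-1}|\omega|)^{-m}\}$. The integrals in $\bar x$ and $\omega'$ then contribute at most $\ell_j^m$ and $C\theta\ell_i^{-s}$. Since $m\ge2$, (13) gives

$$\int\sigma(\omega)\min\{\ell_j^m,(\ell_i^{s-1}|\omega|)^{-m}\}\,d\omega\le C\theta\min\{K_0^{1-m}\ell_i^{m-sm},\ \ell_j^{m-1}\ell_i^{1-s}\}.$$

Consequently, for $B\in\mathcal D_{i-1}$,

$$\sum_{Q\in\mathcal D_j,\,Q\subset B}\mathbf E[S_Q^2|\mathcal F_{i-1}]\le C\theta^2\min\{K_0^{1-m}\ell_i^{2m-sd},\ \ell_j^{m-1}\ell_i^{m+1-2s}\}.\tag{17}$$

In particular, the first bound with $i=I$ yields

$$\sum_{B\in\mathcal D_{I-1}}T_B\le CJ(1+\eta)^J\tau_2.\tag{18}$$

*Step 5: The three cases.* When $K_0=K/2$, the first bound in (17) is of order $\tau_1^22^{-(sd-2m)(J-i)}$.

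In case (a), take $\eta=1/J$. The last expression is monotone in $i$, so by (12) it is at most $C\max(\tau_1^2,\tau_2)$. Hence every $T_B$ is $O((\log n)^{-2})=o(\eta)$.

In case (b), take a constant $\eta\in(0,1]$ with $1+\eta\le\min(2^{c_*/2},2^{(sd-2m)/2})$. Then

$$T_B\le C\tau_1^2(J-i+1)2^{-(sd-2m)(J-i)/2}\le C\tau_0^2.$$

In case (c), the second bound in (17) equals $C\tau_1^22^{-(m-1)(j-i)}$. Take a constant $\eta>0$ with $1+\eta\le\min(2^{c_*/2},3/2)$. Again $T_B\le C\tau_0^2$.

Together with (15), these estimates verify the hypotheses of Lemma A3 if $\tau_0$ is small enough. In each case (18) tends to zero, and (16) completes the proof. □

**A.2. Proofs of the main results.**

PROOF OF THEOREM 1. For (i), take $\lambda(x)=x_d-1/2$, and replace $\psi$ in (10) by the constant $c/\sqrt n$. Then $\Delta\asymp n^{-1/2}$, while the chi-square divergence from the null is at most $e^{c^2}-1$. For small $c$, the two error probabilities of every test sum to more than $\alpha$.

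For the other parts, take $A=1$. We round $K$ up to the form $2^{sJ}$, which affects only constants. Note that

$$(d+2)b=2+\frac{sd-m}{2s+d}.\tag{19}$$

Thus, for $K_0=K/2$,

$$\tau_1\asymp nK^{-1/a},\qquad\tau_2\le(n^b/K)^{d+2}(\log n)^C.\tag{20}$$

All the choices below have $n^a\le K\le n$. Since $a>s/(2s+d)$, they satisfy (8) for small $c_*$.

For (ii), take $K=C_1n^a$ and $K_0=K/2$. Then $\tau_1\asymp1$, and $\tau_2\le n^{-c_*}$ for small $c_*$. By (12), this forces $sd>2m$. A large $C_1$ makes $\tau_1\le\tau_0$, so Lemma A4(b) applies.

For (iii), take $K=n^b(\log n)^{C_1}$ and $K_0=K/2$. By (20), Lemma A4(a) applies for large $C_1$.

For (iv), we have $a=1/2>b$. Take $K=C_1n^{1/2}$ and $K_0=Kn^{-c_*}$. Now $\tau_1=nK^{-2}$, and the bound for $\tau_2$ in (20) acquires a factor $n^{c_*(m-1)}$. Choosing first $c_*$ small and then $C_1$ large, we may apply Lemma A4(c).

In each case, the two maximal error probabilities of every test sum to at least $1-o(1)$. The stated separations follow from (11). □

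PROOF OF THEOREM 2. Condition on the first two samples, and assume the event of Lemma A2. By Assumption 1(ii),

$$|\mathbf E[\zeta_{y,z}|X]-H(y,z|\lambda(X))|\le D(X)^2.\tag{21}$$

(i) The functions $1\{Y\le y\}$ and $\hat F_Y(y|X)$ are monotone in $y$ and take values in $[0,1]$, and likewise for $Z$. The class $\{\zeta_{y,z}\}$ therefore has polynomial $L_1(P)$ bracketing numbers. By Lemma A1, the class $\mathcal G$ of functions in (5) can be covered by $\exp(C2^{km/s})$ brackets of $L_1(P)$ size $2^{-k}$, with endpoints bounded by one.

Chain the upper endpoints, and separately the lower endpoints, down to the level $k_*$ with $2^{-k_*}\asymp n^{-a}$. A link at level $k$ is bounded and has variance at most $C2^{-k}$. Bernstein's inequality and a union bound give

$$\mathbf E\sup_{f\in\mathcal G}|(\mathbf P_n-P)f|\le Cn^{-a}+C\sum_{k=0}^{k_*}\Big\{\frac{2^{k(m/s-1)/2}}{\sqrt n}+\frac{2^{km/s}}n\Big\}\le Ce_n.\tag{22}$$

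Since $2s/(2s+d)>a$ for $d\ge3$, we have $h^2\le Ce_n$. Now apply (7), (21) and Markov's inequality. With overall probability at least $1-\alpha/2$, the statistic in (5) is at most $Ce_n$ under the null and at least $\Delta_0-Ce_n$ in general. Lemma 1 proves (i).

(ii) By Lemma A2, the oscillation of $\lambda$ on a $k$-cell is at most $v_k+C\delta^{1-1/s}2^{-k}r\le Cv_k$.

To count the cells, put $\ell\equiv2^{-k}r$. By (3) and the Lipschitz property of $\hat\lambda$, at most $C(\delta+\ell)\ell^{-d}$ dyadic cubes of side $\ell$ meet $\mathcal B_l$. Each contains at most $C\min(\delta,\ell)/v_k$ cells of that band. Thus $\varphi$ has at most $C\delta\ell^{-m}/v_k\le CN_k$ coordinates.

The matrix $\mathbf E\varphi\varphi^\top$ is diagonal, with entries at most $M$. In a block of size $n'\asymp n/\log n$, the average of $\langle\varphi_i,\varphi_j\rangle$ therefore has mean $\Gamma^2$ and variance at most $C(\Gamma^2/n'+N_k/n'^2)$. Apply Chebyshev's inequality in each block and Hoeffding's inequality to the median. With probability at least $1-n^{-5}$,

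$$|\hat\Gamma^2-\Gamma^2|\le C(\Gamma/\sqrt{n'}+\sqrt{N_k}/n').$$

There are at most $n^4$ indices $(k,l,y,z)$. With probability tending to one, all of them satisfy

$$|\hat\Gamma_{k,l,y,z}-\Gamma_{k,l,y,z}|\le CN_k^{1/4}(\log n/n)^{1/2}.\tag{23}$$

The class in the first statistic of (6) has polynomial bracketing numbers. By the chaining used for (22), its uniform sampling error is at most $Cn^{-1/2}$ with probability at least $1-\alpha/8$. Also, with probability tending to one, every $y$ is within $n^{-1/2}$, in marginal probability, of a value of $Y$ in the second sample, and likewise for $z$. Restricting $\Delta_0$ to these values then reduces it by at most $2n^{-1/2}$, because $|H(y,z|t)-H(y',z|t)|\le|F_Y(y|t)-F_Y(y'|t)|$. All these events hold together with overall probability at least $1-\alpha/2$, and we work on their intersection.

Under the null, (21) and Cauchy–Schwarz give $\Gamma^2\le M\int D^4\,dP$. By (7) and (23), the test accepts if the constants in (6) are large enough.

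Now let $P$ be arbitrary, and suppose the test accepts. Then $\Gamma_{k,l,y,z}\le Cu_k$ for all indices. Given $t\in[-M,M]$, choose $l$ with $|t-l\delta|\le\delta/2$. We have the disjoint decomposition

$$\{\lambda\le t\}=\{\hat\lambda<(l-2)\delta\}\cup(\mathcal B_l\cap\{\lambda\le t\}).$$

Let $A_k$ be the union of the $k$-cells contained in the second set, with $A_{-1}\equiv\varnothing$. These sets increase with $k$. The difference $A_k\setminus A_{k-1}$ is a union of $k$-cells on which $|\lambda-t|\le Cv_k$. By (3) its measure is at most $Cv_k$, so Cauchy–Schwarz gives

$$|\mathbf E[1_{A_k\setminus A_{k-1}}(X)\zeta_{y,z}]|\le C\sqrt{v_k}\,\Gamma_{k,l,y,z}.$$

Similarly, the part of the second set outside $A_{k_n}$ has measure at most $Cv_{k_n}$. Using (21), we conclude that

$$\Delta_0\le C\Big(n^{-1/2}+h^2+v_{k_n}+\sum_{k=0}^{k_n}\sqrt{v_k}\,u_k\Big).$$

Since $\delta\le h$, the last two terms of $u_k$ contribute at most $C(h^2+n^{-1/2})$. The sequence $\sqrt{v_k}N_k^{1/4}$ grows geometrically because $d>2$, and (19) gives $N_{k_n}\le n^{2-2b}(\log n)^C$. The remaining contribution is thus at most $n^{-b}(\log n)^C$. Finally, $h^2\le2\delta^2+2n^{-2/3}$, and Lemma 1 proves (ii). □

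PROOF OF THEOREM 3. For a small $\epsilon>0$, take $K\asymp n^{1/(2+2\nu)-\epsilon}$, $K_0=K/2$ and $A=K^{-\nu}$. Then

$$|\psi(t)-\psi(t')|\le Cc_1K^{-\nu}\min(1,K|t-t'|)\le Cc_1|t-t'|^\nu,$$

so (10) has the required continuity for small $c_1$. Condition (8) holds because $1/(2+2\nu)>1/3>s/(2s+d)$.

We have $\theta=n^{O(\epsilon)}$. Since $s<m$, $\tau_1$ decreases polynomially if $\epsilon$ is small. So does $\tau_2$, because the restrictions on $s$ and $\nu$ give

$$\frac{sd-m}{2s+d}<\frac{m^2}{3m+1}\le\frac{m-1}{2+2\nu}.$$

Lemma A4(a) applies, and (11) gives $\Delta\ge cn^{-1/2+\epsilon(1+\nu)}$. □

PROOF OF THEOREM 4. For the lower bounds, take densities with respect to the Bernoulli$(1/2)$ law in $z$, and replace $q(z)$ by $2z-1$ in (10). This function also has mean zero and variance one, so the second moment is unchanged. Inequality (11) holds with a single factor $\int\gamma_1^\perp q$.

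For the upper bounds, use $g_t(z)\equiv(1\{z\ge1\}-p(t))/\sqrt{p(t)(1-p(t))}$ in Lemma 1. Assumption 1D supplies the required bounds on $g_t$ and $g_t-g_{t'}$. The proof of Theorem 2 then applies with $z$ restricted to the single value $0$. □
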